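# Autoregressive Decoding as a Telescoping Sum: Exact Sampling of a Corpus with the Error of One Document

Claude

*Autonomous unpublished manuscript*

## Abstract

The prediction errors of an autoregressive decoder sum to a martingale, whose second-order moment was computed by Zhu et al. (2026). For $K$ independently sampled documents, this moment is $K$ times that of one document. We prove that the factor $K$ can be removed without changing the distribution of any document and without extra model evaluations. The result holds for every autoregressive model and any $d$ context-dependent features of the error. If the quadratic variation of each document is at most a matrix $\Sigma$, then the error of the whole corpus can be given covariance at most $(1+\varepsilon)\Sigma$, plus a logarithmic term that depends on neither $K$ nor the document length. The construction writes the error of each document as half the difference of two Gaussian vectors, so that consecutive errors telescope. Some dependence between documents is unavoidable. For long documents whose quadratic variation stabilizes, we determine the exact trade-off between error and dependence, and the construction attains it. As an application, a softmax-linear student trained on $K$ such documents reaches divergence $O(K^{-2})$ from its teacher, against order $K^{-1}$ under independent sampling.

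## 1 Introduction

A large language model (LLM) writes by drawing each token from a predicted distribution. Every draw leaves an error, namely the indicator vector of the token minus the vector of predicted probabilities. Zhu et al. (2026) showed that these errors form a martingale, and that its final value $\boldsymbol M$ satisfies

$$\mathbb E\|\boldsymbol M\|_2^2=\mathbb E\sum_{t\le\tau}\bigl(1-p(y_t\mid y_{<t})\bigr).\tag{1}$$

Models are often used to produce many documents, for evaluation or as training data. Under independent sampling, the moments in (1) add across documents. After a suitable linear map, the same errors are the gradient noise seen by a model trained on the corpus.

This raises a basic question: must sampling error accumulate if every document is a faithful sample of the model? The difficulty is that a token chosen to repair one error changes all later predictions in its document. The decoder cannot foresee those changes, and it must still produce each document with exactly the right probability.

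We show that the error need not accumulate. The main contributions are as follows.

- **Exact sampling without accumulation.** A corpus of any size can obey essentially the same error bound as a single document (Theorem 3). The leading constant is optimal.
- **The optimal price in dependence.** A decoder that carries one vector between documents makes the errors telescope (Theorem 2). Matching lower bounds hold against all exact decoders (Theorem 4).
- **Consequences and separations.** We obtain an assumption-free bound for the error of every token (Theorem 5) and a squared convergence rate for training (Theorem 6). Position-by-position coupling and selection from a subexponential pool cannot match our bound (Theorem 7).

## 2 Related Work

**Stochastic Dynamics of LLM Generation.** Our starting point is identity (1). Its authors name adaptive decoding as a direction for future work. Re et al. (2026) use next-token probabilities to reduce the variance of an estimator. We change how the documents are drawn, so the resulting corpus needs no weights or correction terms.

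**Coupled and Selected Samples.** Arithmetic sampling stratifies a single code variable for each document (Vilnis et al. 2023). Array-RQMC and sequential quasi-Monte Carlo couple trajectories one step at a time (L'Ecuyer, Lécot, and Tuffin 2008; Gerber and Chopin 2015). Herding controls cumulative errors deterministically, giving up the sampling law (Welling 2009). Kernel thinning selects from a larger sample (Dwivedi and Mackey 2024). Ma et al. (2018) showed, for particular learners, that selecting examples can beat the usual statistical rate.

**Vector Balancing.** Signs for a fixed sequence of vectors can be chosen online so that their sum stays small (Alweiss, Liu, and Sawhney 2021; Kulkarni, Reis, and Rothvoss 2024). The closest precedents for our construction are the Gaussian fixed point walks of Liu, Sah, and Sawhney (2022) and Chewi et al. (2022). We take from them the idea of keeping a state exactly Gaussian.

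Those results require the vectors not to depend on earlier choices, which fails within a document. Running a separate balancer at each position avoids this problem. It then pays for the squared length of each step instead of its covariance, and Theorem 7 shows that this can lose a factor of order $d$.

The first stage of Theorem 3 adapts the cube method (Deville and Tillé 2004) and sub-isotropic rounding (Bansal and Garg 2017; Bansal 2019). Harshaw et al. (2024) study the related trade-off between balance and robustness in experimental design.

**Gaussian Representations of Martingales.** A continuous martingale with bounded quadratic variation is an average of two Gaussian vectors. This observation is due to Maurey; see Eldan and Lehec (2014). We combine it with Skorokhod's embedding and use it in reverse. One Gaussian is prescribed, the document is sampled token by token from its conditional law, and the other Gaussian is passed to the next document.

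## 3 Preliminaries

Fix an autoregressive model with a finite vocabulary $\mathcal V$, $|\mathcal V|\ge2$, and a maximum length $n$. Fix $K$ prompts, which may differ but do not depend on the generated text.

**Definition 1 (Exact Decoder).** A decoder producing documents $Y^1,\dots,Y^K$ is *exact* if each $Y^k$ has the model's law for the $k$-th prompt. It is *single-pass* if it evaluates the model only once per generated token, at the prefix preceding that token.

We count model evaluations and allow exact real arithmetic and continuous random variables.

**Definition 2 (Dependence).** The *maximal correlation* of two documents is the largest correlation between a function of one and a function of the other. The *total correlation* $\mathrm{TC}$ is the Kullback–Leibler divergence of the joint law of the corpus from the product of its marginals.

We write $\preceq$ for the semidefinite order and $\varphi_C$ for the density of $\mathcal N(0,C)$. The letter $c$ denotes a universal constant that may change between statements. We use the Gaussian Poincaré inequality, $\operatorname{Var}f(\boldsymbol G)\le\mathbb E\|\nabla f(\boldsymbol G)\|^2$ for Lipschitz $f$ and $\boldsymbol G\sim\mathcal N(0,I)$. We also use the following consequence of Lieb's concavity theorem.

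**Theorem 1 (Tropp 2012).** For a fixed symmetric matrix $H$ and a random symmetric matrix $Z$ with $\mathbb Ee^Z$ finite,
$$\mathbb E\operatorname{tr}e^{H+Z}\le\operatorname{tr}e^{H+\log\mathbb Ee^{Z}}.$$

## 4 Theoretical Analysis

We first construct a decoder whose errors telescope, and then remove all dependence on the corpus size. Lower bounds and applications follow. The proofs are in Appendix A.

### 4.1 Notations

As in Zhu et al. (2026), $\boldsymbol g_t$ is the predicted distribution at step $t$, $\boldsymbol w_t$ is the indicator of the sampled token, and $\boldsymbol e_t=\boldsymbol w_t-\boldsymbol g_t$. The document ends at a stopping time $\tau\le n$.

**Features.** Let $\Phi_t$ be any $d\times|\mathcal V|$ matrix determined by the prompt and $y_{<t}$. Its columns $\boldsymbol\phi_{t,v}$ are at mutual distance at most $b>0$. Put $\sigma=b^2\lceil\log_2|\mathcal V|\rceil$.

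**Document Error and Quadratic Variation.**
$$\boldsymbol M=\sum_{t\le\tau}\Phi_t\boldsymbol e_t,\qquad\langle\boldsymbol M\rangle=\sum_{t\le\tau}\operatorname{Cov}(\Phi_t\boldsymbol w_t\mid y_{<t}).$$
Then $\mathbb E\boldsymbol M\boldsymbol M^\top=\mathbb E\langle\boldsymbol M\rangle$. The choice $\Phi_t=I$ gives the martingale in (1).

**Corpus Error.** Let $\boldsymbol M^k$ be the error of document $k$. The running error and its spread are
$$\boldsymbol S_k=\sum_{j\le k}\boldsymbol M^j,\qquad\mathcal D=\frac1K\,\mathbb E\min_{\boldsymbol\mu}\sum_{k=0}^K\|\boldsymbol S_k-\boldsymbol\mu\|^2.$$

**Variation Bound.** In Theorems 2 and 3, the decoder is given a matrix $\Sigma$ with
$$\langle\boldsymbol M^k\rangle\preceq\Sigma\quad\text{almost surely, for every }k.\tag{2}$$
Thus one document has error covariance at most $\Sigma$, and independent sampling gives the bound $K\Sigma$. If (2) fails with probability $\eta$ per document, set $\Phi_t=0$ from the first step that would violate it. This changes the corpus errors with probability at most $K\eta$.

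**Binary Decisions.** Place the vocabulary at the leaves of a balanced binary tree, and sample each token by descending the tree. At a node, let $x$ be the conditional probability of branch 1. Let $\boldsymbol u$ be the conditional mean of $\boldsymbol\phi_{t,y_t}$ on branch 1 minus that on branch 0. Forced decisions are skipped. Then $\|\boldsymbol u\|\le b$, and if $\beta_i\in\{0,1\}$ are the branches taken,
$$\boldsymbol M=\sum_i(\beta_i-x_i)\boldsymbol u_i.\tag{3}$$

### 4.2 The Reflection Decoder

Choose $0<\varepsilon\le1$, $0<\delta\le\frac12$ and $0<\rho<1$, and set
$$A=(1+\varepsilon)\Sigma+\frac{\sigma}{\varepsilon}\log\frac d\delta\;I,\qquad C=A/\rho.$$

Draw $\boldsymbol G_0\sim\mathcal N(0,C)$. Start document $k$ with $\boldsymbol N=0$ and $\Lambda=0$. Decisions with $\boldsymbol u=0$ are sampled normally. Every other decision $(x,\boldsymbol u)$ is made as follows.

1. Compute $a=\boldsymbol u^\top(C-\Lambda)^{-1}\boldsymbol u$ and $z=\boldsymbol u^\top(C-\Lambda)^{-1}(\boldsymbol G_{k-1}-\boldsymbol N)$.
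2. Run a scalar Brownian bridge $\xi$ from $0$ to $z/a$ on the time interval $[0,1/a]$. Stop at the first time $T$ when $x+\xi_T\in\{0,1\}$ or $A-\Lambda-T\boldsymbol u\boldsymbol u^\top$ is singular. Call the second case an *overflow*.
3. Add $\xi_T\boldsymbol u$ to $\boldsymbol N$ and $T\boldsymbol u\boldsymbol u^\top$ to $\Lambda$. Take branch 1 with probability $x+\xi_T$.

After an overflow, finish the document by ordinary sampling and leave $\boldsymbol N$ unchanged. At the end of the document, set $\boldsymbol G_k=\boldsymbol G_{k-1}-2\boldsymbol N$.

**Theorem 2.** Under (2), the reflection decoder is exact and single-pass, and has the following properties.

(a) Every $\boldsymbol G_k$ has law $\mathcal N(0,C)$. With probability at least $1-K\delta$,
$$\boldsymbol S_k=\tfrac12(\boldsymbol G_0-\boldsymbol G_k)\qquad\text{for all }k\le K.$$

(b) The second moments satisfy
$$\mathbb E\boldsymbol S_k\boldsymbol S_k^\top\preceq(1+k\sqrt\delta)^2C,\qquad\mathcal D\le\frac{K+1}{4K}(1+2K\sqrt\delta)^2\operatorname{tr}C.$$

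(c) Any two documents have maximal correlation at most $\rho$, and
$$\frac{\mathrm{TC}}K\le\frac d2\log\frac1{1-\rho}.$$

The identity in (a) involves no central limit approximation. The law of $\boldsymbol M$ may be far from Gaussian, and $\langle\boldsymbol M\rangle$ may vary arbitrarily below $\Sigma$.

### 4.3 A Corpus with the Error of One Document

Taking $\delta$ of order $K^{-2}$ in Theorem 2 leaves a term $\log K$. Our main theorem removes it. It also controls statistics that the decoder was never told about.

**Theorem 3.** Assume (2). For every $K$ and every $0<\varepsilon\le1$, there is an exact single-pass decoder with both of the following properties.

(a) The error of the whole corpus satisfies
$$\mathbb E\,\boldsymbol S_K\boldsymbol S_K^\top\preceq(1+\varepsilon)\Sigma+\frac{c\,\sigma}{\varepsilon}\log\frac{2d}\varepsilon\;I.$$

(b) For all functions $F_1,\dots,F_K$ from documents to $[-1,1]$,
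$$\operatorname{Var}\sum_kF_k(Y^k)\le(1+\varepsilon)\min_{\boldsymbol\theta\in\mathbb R^d}\sum_k\operatorname{Var}\bigl(F_k(Y^k)-\boldsymbol\theta^\top\boldsymbol M^k\bigr)+\frac{4d^2}{\varepsilon^2}.$$

The coefficient of $\Sigma$ in (a) cannot be less than 1, as the case $K=1$ shows. Section 5 shows that the additive term is necessary up to logarithmic factors.

Part (b) concerns large corpora. It says that the plain average of any bounded statistic is nearly as accurate as an independent-sample average corrected by the best control variate $\boldsymbol\theta^\top\boldsymbol M$.

### 4.4 Error and Dependence between Documents

Pairwise independent documents have orthogonal errors, so cancellation requires dependence. The next theorem says how much. It allows decoders with unlimited computation and full knowledge of the model.

**Theorem 4.** Suppose all prompts are equal, and let $0<\rho<1$.

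(a) If an exact decoder has pairwise maximal correlations at most $\rho$, and $K\ge1/(2\rho)$, then
$$\max_{k\le K}\mathbb E\|\boldsymbol S_k\|^2\ge\frac{\mathbb E\|\boldsymbol M\|^2}{4\rho}.$$

(b) Fix $K$ and $d$. Take a sequence of models and features for which $\boldsymbol M$ converges in law to $\mathcal N(0,I_d)$. Any exact decoders with $\limsup\mathcal D\le d/(4\rho)$ satisfy
$$\liminf\frac{\mathrm{TC}}K\ge\frac d2\log\frac1{1-\rho}-\frac{d\log(K+1)}{2K}.$$

Part (a) matches Theorem 2, taken with $\delta\le K^{-2}$, up to a constant whenever $\operatorname{tr}A$ is comparable to $\mathbb E\|\boldsymbol M\|^2$.

For part (b), consider long documents with normalized features, so that $\langle\boldsymbol M\rangle\to I$, $\Sigma\to I$ and $\sigma\to0$. The martingale central limit theorem gives the required convergence. Letting $\varepsilon$ and $\delta$ tend to zero slowly gives $A\to I$. Theorems 2 and 4 then agree as $K\to\infty$, and the optimal trade-off is

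$$\mathcal D=\frac{d}{4\,(1-e^{-2\,\mathrm{TC}/(Kd)})}.$$

The reflection decoder attains this entire curve.

### 4.5 Token Errors and Training on Generated Text

For the original martingale of Zhu et al., no variation bound is needed. Let $S_{k,v}$ be the number of occurrences of token $v$ in the first $k$ documents minus its total predicted probability there. Let $m_v=\max_{k\le K}\sum_tg^k_{t,v}$ be the largest predicted mass of $v$ in any one generated document.

**Theorem 5.** Let $0<\delta<1$ and $\ell=\log(2Kn|\mathcal V|/\delta)$. There is an exact single-pass decoder, requiring no prior information about the model, such that with probability at least $1-\delta$,
$$|S_{k,v}|\le c\sqrt{\ell\,(m_v+\ell\log|\mathcal V|)}\qquad\text{for all }k\le K\text{ and }v\in\mathcal V.$$

Next consider training the output layer of a network. Let $p_{\boldsymbol\theta}(v\mid y_{<t})\propto\exp(\boldsymbol\theta^\top\boldsymbol\phi_{t,v})$, and let a teacher $p_{\boldsymbol\theta^*}$ generate the corpus from one prompt. Then $\boldsymbol M$ is the gradient of a document's log-likelihood at $\boldsymbol\theta^*$, and $\mathbb E\langle\boldsymbol M\rangle$ is the Fisher information. Assume that this matrix is nonsingular, and choose coordinates in which it is $I$.

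**Theorem 6.** Suppose $\langle\boldsymbol M\rangle\preceq\kappa I$, and put $\bar\kappa=\kappa+\sigma\log(2d)$. Let $0<\delta<1$, and generate $K\ge c\,d^2\bar\kappa/\delta$ documents by Theorem 3 with $\varepsilon=1$. With probability at least $1-\delta$, the ordinary maximum likelihood estimate $\hat{\boldsymbol\theta}$ exists, and the laws of whole documents satisfy
$$\mathrm{KL}\bigl(p_{\boldsymbol\theta^*}\,\|\,p_{\hat{\boldsymbol\theta}}\bigr)\le\frac{c\,d\,\bar\kappa}{\delta K^2}.$$

With independent documents, this divergence is asymptotically $\chi_d^2/(2K)$. In both cases the student sees only text.

## 5 Comparison with Existing Decoders

Call a decoder *lockstep* if it generates all documents one position at a time, and each new token has the model's conditional law given all earlier positions of all documents. This covers per-step antithetic sampling, stratification, quasi-Monte Carlo and vector balancing.

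Consider $n$ independent uniform tokens from a vocabulary of size $V$, with $\Phi_t=I$ and $\Sigma=(n/V)I$. Independent sampling gives $\mathbb E\|\boldsymbol S_K\|^2=Kn(1-1/V)$. Theorem 3 gives at most $2n+cV\log^2V$.

**Theorem 7.** For this model, the following hold.

(a) If $K\le V/2$, every lockstep decoder has $\mathbb E\|\boldsymbol S_K\|^2\ge Kn/2$.

(b) Suppose $Kn\ge V$, and draw a pool of $P$ independent documents. For a universal $c_0>0$, the probability that some $K$ of them have $\|\boldsymbol S_K\|^2\le c_0Kn$ is at most $3\sqrt{Kn}\,P^Ke^{-c_0V}$.

Suppose $n\ge V\log^2V$ and $K\le V/2$. Our decoder then gains a factor of order $K$, while a lockstep decoder gains at most a factor of 2. For $n$ polynomial in $V$, selection needs a pool of size $e^{\Omega(V/K)}$ to gain more than a constant factor.

When $n=1$, every exact decoder is lockstep. For even $V$, taking $K=V/2$ forces a second moment of at least $V/4$, although $\operatorname{tr}\Sigma=1$. This is the promised lower bound on the additive term in Theorem 3(a).

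## 6 Conclusion and Discussion

The linear growth of prediction error across a corpus comes from independence between documents. Exactness of each document does not force it. For every autoregressive model, the errors can be made to telescope at no cost in model evaluations, and in the long-document regime the required dependence is known exactly.

The results are theoretical, and we have not implemented the decoders. Their side computations use matrices of order $d$ or $d/\varepsilon$, including a semidefinite feasibility problem in Theorem 3. The general bounds involve $\Sigma$, which can be much larger than the mean quadratic variation. Prompts that depend on earlier outputs are not covered. We do not know whether the logarithms in Theorem 3(a) or the additive term in Theorem 3(b) can be removed.

## A Proof

### Proof of Theorem 2

**Step 1: Ordinary sampling by Brownian motion.** Let $W$ be a scalar Brownian motion under a measure $\mathbb P$. Make a decision $(x,\boldsymbol u)$ that begins at time $s_0$ by waiting until $x+W_s-W_{s_0}$ hits $0$ or $1$. It hits $1$ with probability $x$, so the resulting document has the model's law.

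Let $\boldsymbol u(s)$ be the vector of the decision in progress at time $s$, and let it be zero after the document ends. By (3), $\boldsymbol M=\int_0^\infty\boldsymbol u\,dW$. Let $\zeta$ be the first time $s$ at which $A-\int_0^s\boldsymbol u\boldsymbol u^\top dr$ is singular. Define
$$\boldsymbol N_s=\int_0^{s\wedge\zeta}\boldsymbol u\,dW,\qquad\Lambda_s=\int_0^{s\wedge\zeta}\boldsymbol u\boldsymbol u^\top dr,$$
with final values $\boldsymbol N$ and $\Lambda$. Then $\Lambda\preceq A=\rho C$ always, and $\boldsymbol N=\boldsymbol M$ when $\zeta=\infty$.

**Step 2: Overflow has probability at most $\delta$.** Let $T$ be the exit time from $(0,1)$ of Brownian motion started at $x$, and let $E$ be the event of leaving through a specified end. For the upper end, $\mathbb E_x[T;E]=(x-x^3)/3$. By symmetry, $\mathbb E_x[T;E]\le\mathbb P_x(E)/3$ for either end. Write $T^r=r\int_0^T(T-s)^{r-1}ds$. The Markov property and induction on $r$ give
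$$\mathbb E_x[T^r\mid E]\le r!\,3^{1-r}\,\mathbb E_x[T\mid E]\le r!\,3^{-r}.\tag{4}$$

Condition on the path before token $t$. The token uses at most $h=\lceil\log_2|\mathcal V|\rceil$ decisions, with durations $T_i$. Put $L_t=\sum_iT_i\boldsymbol u_i\boldsymbol u_i^\top$. By the Itô isometry, $\mathbb EL_t$ equals $V_t:=\operatorname{Cov}(\Phi_t\boldsymbol w_t\mid y_{<t})$. For $r\ge2$,
$$L_t^r\preceq\|L_t\|^{r-1}L_t\preceq b^{2(r-1)}h^{r-2}\sum_{i,j}T_j^{r-1}T_i\,\boldsymbol u_i\boldsymbol u_i^\top.$$

Given also the token, the $\boldsymbol u_i$ are fixed, and the $T_i$ are independent exit times conditioned on their exit ends. By (4), under this conditioning $\mathbb E[T_j^{r-1}T_i]\le r!\,3^{1-r}\mathbb ET_i$, whether or not $i=j$. Averaging over the token gives $\mathbb EL_t^r\preceq r!(\sigma/3)^{r-1}V_t$. With $\lambda=\varepsilon/\sigma$, summing the exponential series yields
$$\mathbb Ee^{\lambda L_t}\preceq I+\frac{\lambda V_t}{1-\varepsilon/3},\qquad\text{so}\qquad\log\mathbb Ee^{\lambda L_t}\preceq\lambda(1+\varepsilon)V_t.$$

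Set $L_t=V_t=0$ for $t>\tau$, and apply Theorem 1 conditionally at each token. This gives
$$\mathbb E\operatorname{tr}\exp\Bigl(\lambda\sum_tL_t-\lambda(1+\varepsilon)\langle\boldsymbol M\rangle\Bigr)\le d.$$
If $\zeta<\infty$, then (2) shows that the matrix in the exponent has an eigenvalue at least $\log(d/\delta)$. Markov's inequality gives $\mathbb P(\zeta<\infty)\le\delta$.

**Step 3: Two Gaussian vectors.** For $\boldsymbol\gamma\in\mathbb R^d$, put
$$Z_s(\boldsymbol\gamma)=\frac{\varphi_{C-\Lambda_s}(\boldsymbol\gamma-\boldsymbol N_s)}{\varphi_C(\boldsymbol\gamma)},\qquad Z=Z_\infty.$$
By Fourier inversion, the numerator equals
$$(2\pi)^{-d}\int e^{-i\boldsymbol\theta^\top\boldsymbol\gamma-\boldsymbol\theta^\top C\boldsymbol\theta/2}\;e^{i\boldsymbol\theta^\top\boldsymbol N_s+\boldsymbol\theta^\top\Lambda_s\boldsymbol\theta/2}\,d\boldsymbol\theta.$$
The second exponential is a bounded martingale, by Itô's formula. The integrand is dominated because $C-\Lambda_s\succeq(1-\rho)C$. Hence, for every $\boldsymbol\gamma$, the process $Z_s(\boldsymbol\gamma)$ is a bounded positive martingale starting at 1.

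Given the Brownian path, draw $\boldsymbol R\sim\mathcal N(0,C-\Lambda)$, and set
$$\boldsymbol G=\boldsymbol R+\boldsymbol N,\qquad\boldsymbol G'=\boldsymbol R-\boldsymbol N=\boldsymbol G-2\boldsymbol N.$$
The density of $\boldsymbol G$ is $\varphi_C(\boldsymbol\gamma)\,\mathbb EZ(\boldsymbol\gamma)=\varphi_C(\boldsymbol\gamma)$. Since $\boldsymbol R$ is conditionally symmetric, $-\boldsymbol G'$ and $\boldsymbol G$ have the same law given the path. So both $\boldsymbol G$ and $\boldsymbol G'$ have law $\mathcal N(0,C)$.

**Step 4: The decoder samples the conditional law.** By Bayes' rule, the path given $\boldsymbol G=\boldsymbol\gamma$ has law $Z(\boldsymbol\gamma)\mathbb P$. Because $Z_s$ is a martingale, this law reweights each decision by the ratio of the values of $Z_s$ at its end and at its start.

Suppose a decision with $\boldsymbol u\ne0$ starts at time $s<\zeta$, and reaches an exit or an overflow after time $T$ with displacement $\xi$. The ratio is
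$$\frac{\varphi_{C-\Lambda_s-T\boldsymbol u\boldsymbol u^\top}(\boldsymbol\gamma-\boldsymbol N_s-\xi\boldsymbol u)}{\varphi_{C-\Lambda_s}(\boldsymbol\gamma-\boldsymbol N_s)}=\frac{\varphi_{1/a-T}(z/a-\xi)}{\varphi_{1/a}(z/a)}.$$
To check the equality, change coordinates so that $C-\Lambda_s=I$, and cancel the factors orthogonal to $\boldsymbol u$. The right side is the density of the stopped bridge of Section 4.2 with respect to stopped Brownian motion. Here $T$ is bounded away from $1/a$ because $A\prec C$. When $\boldsymbol u=0$, or after an overflow, $Z_s$ is constant and sampling is ordinary.

So the decoder samples the path conditionally on $\boldsymbol G=\boldsymbol G_{k-1}$, and it is single-pass. If $\boldsymbol G_{k-1}\sim\mathcal N(0,C)$, then the $k$-th document, $\boldsymbol G_{k-1}$ and $\boldsymbol G_k$ have the joint law constructed in Step 3. By induction, every document is exact and every $\boldsymbol G_k$ has law $\mathcal N(0,C)$. Without overflow, $\boldsymbol M^k=(\boldsymbol G_{k-1}-\boldsymbol G_k)/2$. Step 2 and a union bound prove (a).

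**Step 5: Second moments.** On $\{\zeta<\infty\}$, condition on the path up to $\zeta$. The remainder $\boldsymbol M-\boldsymbol N$ has mean zero. The unfinished token contributes covariance at most $b^2I/4$, since every unit projection of its feature has range at most $b$. Later tokens contribute at most $\Sigma$. As $\Sigma+b^2I/4\preceq C$,
$$\mathbb E(\boldsymbol M-\boldsymbol N)(\boldsymbol M-\boldsymbol N)^\top\preceq\delta C.$$
Let $\boldsymbol N^j$ be the final value of $\boldsymbol N$ in document $j$. We always have
$$\boldsymbol S_k=\tfrac12\boldsymbol G_0-\tfrac12\boldsymbol G_k+\sum_{j\le k}(\boldsymbol M^j-\boldsymbol N^j).$$
Minkowski's inequality in each direction gives the first bound in (b). Taking $\boldsymbol\mu=\boldsymbol G_0/2$ in the definition of $\mathcal D$ gives the second.

**Step 6: Dependence.** Change coordinates so that $C=I$ and $\Lambda\preceq\rho I$. Document $k$ depends on earlier documents only through $\boldsymbol G_{k-1}$. By the chain rule and data processing, its contribution to $\mathrm{TC}$ is at most the mutual information between the path and $\boldsymbol G$. This equals
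$$\mathbb E\,\mathrm{KL}\bigl(\mathcal N(\boldsymbol N,I-\Lambda)\,\|\,\mathcal N(0,I)\bigr)=\tfrac12\mathbb E\bigl[\|\boldsymbol N\|^2-\operatorname{tr}\Lambda-\log\det(I-\Lambda)\bigr].$$
The first two terms cancel by the Itô isometry. What remains is at most $\frac d2\log\frac1{1-\rho}$.

For maximal correlation, note that $\log Z(\boldsymbol\gamma)$ is quadratic in $\boldsymbol\gamma$. Its Hessian is $-J$, where $J=(I-\Lambda)^{-1}-I\preceq\rho'I$ and $\rho'=\rho/(1-\rho)$. Therefore
$$\mathbb E\frac{Z(\boldsymbol\gamma+\boldsymbol v)^2}{Z(\boldsymbol\gamma)}=\mathbb E\bigl[Z(\boldsymbol\gamma+2\boldsymbol v)\,e^{\boldsymbol v^\top J\boldsymbol v}\bigr]\le e^{\rho'\|\boldsymbol v\|^2}.$$

Let $F$ be a function of the document, and put $f(\boldsymbol\gamma)=\mathbb E[F\mid\boldsymbol G=\boldsymbol\gamma]$. By Cauchy–Schwarz,
$$|f(\boldsymbol\gamma+\boldsymbol v)-f(\boldsymbol\gamma)|^2\le\bigl(e^{\rho'\|\boldsymbol v\|^2}-1\bigr)\operatorname{Var}(F\mid\boldsymbol G=\boldsymbol\gamma).$$
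Since $F$ is bounded, $f$ is Lipschitz, with $\|\nabla f(\boldsymbol\gamma)\|^2\le\rho'\operatorname{Var}(F\mid\boldsymbol G=\boldsymbol\gamma)$. The Poincaré inequality gives
$$\operatorname{Var}f(\boldsymbol G)\le\rho'\bigl(\operatorname{Var}F-\operatorname{Var}f(\boldsymbol G)\bigr),$$
that is, $\operatorname{Var}f(\boldsymbol G)\le\rho\operatorname{Var}F$. By the symmetry in Step 3, the same bound holds when conditioning on $\boldsymbol G'$.

For $j<k$, the sequence $Y^j,\boldsymbol G_j,\boldsymbol G_{k-1},Y^k$ is a Markov chain. Hence
$$\operatorname{Cov}\bigl(F(Y^j),F'(Y^k)\bigr)=\operatorname{Cov}\bigl(\mathbb E[F\mid\boldsymbol G_j],\mathbb E[F'\mid\boldsymbol G_{k-1}]\bigr)\le\rho\sqrt{\operatorname{Var}F\,\operatorname{Var}F'}.\qquad\blacksquare$$

### Proof of Theorem 3

We first finish all but $O(d/\varepsilon)$ documents while keeping the total expected error exactly zero. The rounding step is a version of that of Bansal and Garg (2017). We include a proof, which uses row reweighting in the manner of Cohen et al. (2015).

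**Lemma.** Let $\alpha=\varepsilon/(1+\varepsilon)$ and $r>d/\alpha$. For every $U\in\mathbb R^{d\times r}$ and $\boldsymbol x\in(0,1)^r$, there is a mean-zero random vector $\boldsymbol\Delta$ such that $U\boldsymbol\Delta=0$, the point $\boldsymbol x+\boldsymbol\Delta$ lies on the boundary of $[0,1]^r$, and
$$\operatorname{Cov}\boldsymbol\Delta\preceq(1+\varepsilon)\operatorname{diag}(\operatorname{Cov}\boldsymbol\Delta).$$

*Proof.* Let $\boldsymbol u_k$ be the columns of $U$. For $\eta>0$, minimize
$$\log\det\Bigl(\eta I+\sum_ke^{s_k}\boldsymbol u_k\boldsymbol u_k^\top\Bigr)-\alpha\sum_ks_k$$
over $\boldsymbol s\in(-\infty,0]^r$. The first term is bounded below, so a minimizer exists. Put
$$D=\operatorname{diag}(e^{s_k/2}),\qquad B=UD,\qquad H=B^\top(\eta I+BB^\top)^{-1}B.$$
The optimality conditions say that $H_{kk}\le\alpha$, with equality when $s_k<0$. Since $\operatorname{tr}H\le d<r\alpha$, some $s_k$ is zero.

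The matrix $\Gamma=D(I-H)D$ therefore satisfies
$$0\preceq\Gamma\preceq D^2\preceq(1+\varepsilon)\operatorname{diag}\Gamma,\qquad1-\alpha\le\operatorname{tr}\Gamma\le r,\qquad U\Gamma U^\top\preceq\eta I.$$
Let $\eta\to0$ along a convergent subsequence. The limit is a nonzero $\Gamma\succeq0$ with $\Gamma\preceq(1+\varepsilon)\operatorname{diag}\Gamma$ and $U\Gamma U^\top=0$.

Write $\Gamma=\sum_j\boldsymbol z_j\boldsymbol z_j^\top$ with $\boldsymbol z_j\ne0$, so that $U\boldsymbol z_j=0$. Choose $a_j,a_j'>0$ so that $\boldsymbol x+a_j\boldsymbol z_j$ and $\boldsymbol x-a_j'\boldsymbol z_j$ lie on the boundary. The mean-zero move to these two points has covariance $a_ja_j'\boldsymbol z_j\boldsymbol z_j^\top$. Pick $j$ with probability proportional to $1/(a_ja_j')$ and make that move. The resulting covariance is a multiple of $\Gamma$. $\square$

**First stage.** Put $m=\lfloor d/\alpha\rfloor\le2d/\varepsilon$. Each unfinished document has a pending decision, with vector $\boldsymbol u_k$ and a current value $x_k\in(0,1)$. Initially $x_k$ is the model's probability for that decision.

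While more than $m$ documents are unfinished, apply the lemma to $m+1$ of them and add $\boldsymbol\Delta$ to their values. Whenever $x_k$ reaches $0$ or $1$, take that branch and move to the next decision, starting from its model probability. Each round settles at least one decision, so the number of rounds is bounded.

Let $\pi_k$ be the law of the document obtained by taking branch 1 with the current probability $x_k$ and then following the model. For a finished document, $\pi_k$ is a point mass. For every function $F$, the mean $\pi_k(F)$ is affine in $x_k$, and moving to the next decision does not change it. So $\pi_k(F)$ is a martingale across rounds.

By (3), the slope of $\pi_k(\boldsymbol M^k)$ is $\boldsymbol u_k$. As $U\boldsymbol\Delta=0$, throughout this stage
$$\sum_k\pi_k(\boldsymbol M^k)=0.\tag{5}$$

If $\pi_k(F_k)$ has slope $q_k$ in a given round, the lemma gives $\operatorname{Var}\sum_kq_k\Delta_k\le(1+\varepsilon)\sum_k\operatorname{Var}(q_k\Delta_k)$, conditionally on the past. Sum over rounds and use orthogonality of martingale increments. At the end of the stage,
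$$\operatorname{Var}\sum_k\pi_k(F_k)\le(1+\varepsilon)\sum_k\operatorname{Var}\pi_k(F_k)\le(1+\varepsilon)\sum_k\operatorname{Var}F_k.\tag{6}$$
The last variances are taken under the model, and the last step is Jensen's inequality. This holds for arbitrary real functions $F_k$.

**Second stage.** Condition on the first stage. At most $m$ documents remain. Each remaining law $\pi_k$ is autoregressive, and differs from the model only in the distribution of its next token. Its error is $\boldsymbol M^k-\pi_k(\boldsymbol M^k)$, and its quadratic variation is at most $\Sigma+b^2I/4$.

The proof of Theorem 2 allows a different autoregressive law for each document. Finish the remaining documents with the reflection decoder, using the parameters $\varepsilon'=\varepsilon/8$, $\rho=1/(1+\varepsilon')$ and $\delta=(\varepsilon'/m)^2$. Then $Y^k$ has conditional law $\pi_k$. Since $\pi_k(F)$ was a martingale for every $F$, the combined decoder is exact. Both stages are single-pass.

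By (5), $\boldsymbol S_K$ equals the total error of the second stage. Theorem 2(b) gives
$$\mathbb E\boldsymbol S_K\boldsymbol S_K^\top\preceq(1+\varepsilon')^4\Bigl(\Sigma+\frac{b^2}4I\Bigr)+(1+\varepsilon')^3\frac\sigma{\varepsilon'}\log\frac{dm^2}{\varepsilon'^2}\;I.$$
Since $(1+\varepsilon/8)^4\le1+\varepsilon$ and $b^2\le\sigma$, this proves (a).

For (b), the conditional variance of $\sum_kF_k(Y^k)$ given the first stage is at most $m^2$. By (5), its conditional mean equals $\sum_k\pi_k(F_k-\boldsymbol\theta^\top\boldsymbol M^k)$ for every $\boldsymbol\theta$. Apply (6) to these functions and use the law of total variance. $\blacksquare$

### Proof of Theorem 4

(a) Applying the correlation bound to each coordinate gives
$$\mathbb E\|\boldsymbol S_k\|^2\ge k\bigl(1-(k-1)\rho\bigr)\,\mathbb E\|\boldsymbol M\|^2.$$
Take $k=\lceil1/(2\rho)\rceil$.

(b) The argument is a finite version of Burg's maximum entropy theorem (Cover and Thomas 2006). Pass to a subsequence that attains the lower limit and along which $(\boldsymbol M^1,\dots,\boldsymbol M^K)$ converges in law. Its limit is a $K\times d$ matrix $X$ whose rows have law $\mathcal N(0,I_d)$. By data processing and lower semicontinuity of relative entropy,
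$$\liminf\mathrm{TC}\ge\frac{Kd}2\log(2\pi e)-\mathrm h(X),\tag{7}$$
where $\mathrm h$ is differential entropy. We may assume that $\mathrm h(X)$ is finite, since otherwise the right side is infinite.

Let $D:\mathbb R^{K+1}\to\mathbb R^K$ take successive differences, and put $L=DD^\top$. This matrix is tridiagonal with entries $-1,2,-1$, and $\det L=K+1$. The least squared norm of a sequence with differences $X$ is $\operatorname{tr}(X^\top L^{-1}X)$. The hypothesis on $\mathcal D$ and Fatou's lemma therefore give
$$\mathbb E\operatorname{tr}(X^\top L^{-1}X)\le\frac{Kd}{4\rho}.$$

Set $a=1-2\rho$ and $B=(aI+4\rho^2L^{-1})/(1-\rho)$. Then $(1-\rho)LB$ is tridiagonal with entries $-a,1+a^2,-a$. It is positive definite, commutes with $L$, and has determinant $\sum_{j=0}^Ka^{2j}\ge1$. Thus $B$ is positive definite, and
$$\det B\ge\frac{(1-\rho)^{-K}}{K+1},\qquad\mathbb E\operatorname{tr}(X^\top BX)\le\frac{Kd\,(a+\rho)}{1-\rho}=Kd.$$

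Compare $X$ with the Gaussian matrix whose columns are independent with covariance $B^{-1}$. Nonnegativity of relative entropy gives
$$\mathrm h(X)\le\frac{Kd}2\log(2\pi e)+\frac{Kd}2\log(1-\rho)+\frac d2\log(K+1).$$
Substitute this into (7). $\blacksquare$

### Proof of Theorem 5

Use features indexed by pairs $(v,j)$, with $v\in\mathcal V$ and $0\le j\le\lceil\log_2n\rceil$. Let $d$ be the number of pairs, and put
$$\sigma=2\lceil\log_2|\mathcal V|\rceil,\qquad\ell'=\log(8dK/\delta),\qquad L=\sigma\ell'.$$

At step $t$, let $j(t,v)$ be the least $j\ge0$ such that $\sum_{s\le t}g_{s,v}\le2^jL$ in the current document. This index is known before $y_t$ is drawn. Take $\boldsymbol\phi_{t,v}$ to be the basis vector $(v,j(t,v))$. Then $b=\sqrt2$. Bounding covariance by second moment shows that (2) holds for every model, with $\Sigma=\operatorname{diag}(2^jL)$.

Run the reflection decoder with $\varepsilon=1$, $\rho=\frac12$ and overflow parameter $\delta/(2K)$. Coordinate $(v,j)$ of each $\boldsymbol G_k$ has variance at most $6\cdot2^jL$. Apply Theorem 2(a) and a union bound over the $(K+1)d$ Gaussian coordinates. With probability at least $1-\delta$, coordinate $(v,j)$ of the running error is at most $\sqrt{12\,\ell'\,2^jL}$ in absolute value, for all $k$, $v$ and $j$.

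The error $S_{k,v}$ is the sum of these coordinates over $j$. A coordinate with $2^jL>\max(L,2m_v)$ is never used and equals zero. Summing the geometric series over the others gives $|S_{k,v}|\le17\sqrt{\ell'(m_v+L)}$. Finally, $\ell'\le c\,\ell$. $\blacksquare$

### Proof of Theorem 6

Let $H=\sum_k\langle\boldsymbol M^k\rangle$, so that $\mathbb EH=KI$. The entries of $\langle\boldsymbol M\rangle$ are bounded by $\kappa$, and $\mathbb E\|\langle\boldsymbol M\rangle\|_F^2\le\kappa d$. Apply Theorem 3(b) to each entry, and take the trace in Theorem 3(a). This gives
$$\mathbb E\|H-KI\|_F^2\le2K\kappa d+4d^4\kappa^2,\qquad\mathbb E\|\boldsymbol S_K\|^2\le c\,d\bar\kappa.$$
By Markov's inequality and the lower bound on $K$, with probability at least $1-\delta$ we have both $H\succeq KI/2$ and $\|\boldsymbol S_K\|^2\le c\,d\bar\kappa/\delta$. Since $b^2\le2\bar\kappa$, the lower bound on $K$ also makes $r:=4e\|\boldsymbol S_K\|/K$ smaller than $1/b$ on this event.

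For a prefix with prediction $\boldsymbol g_t$, define
$$\psi_t(\boldsymbol\Delta)=\log\sum_vg_{t,v}\exp\bigl(\boldsymbol\Delta^\top(\boldsymbol\phi_{t,v}-\Phi_t\boldsymbol g_t)\bigr),$$
and let $V_t$ be the covariance of the feature under $\boldsymbol g_t$. If $\|\boldsymbol\Delta\|\le1/b$, tilting by $s\boldsymbol\Delta$ with $0\le s\le1$ changes every probability by a factor between $1/e$ and $e$. It therefore changes every variance by at most the same factor. Taylor's formula gives
$$\frac1{2e}\boldsymbol\Delta^\top V_t\boldsymbol\Delta\le\psi_t(\boldsymbol\Delta)\le\frac e2\boldsymbol\Delta^\top V_t\boldsymbol\Delta.$$

For such $\boldsymbol\Delta$, the log-likelihood at $\boldsymbol\theta^*+\boldsymbol\Delta$ minus that at $\boldsymbol\theta^*$ equals
$$\boldsymbol\Delta^\top\boldsymbol S_K-\sum_{k,t}\psi_t^k(\boldsymbol\Delta)\le\|\boldsymbol\Delta\|\,\|\boldsymbol S_K\|-\frac K{4e}\|\boldsymbol\Delta\|^2.$$
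This is negative for $r<\|\boldsymbol\Delta\|\le1/b$. By concavity, the maximum is attained, and $\|\hat{\boldsymbol\theta}-\boldsymbol\theta^*\|\le r$.

For any fixed $\boldsymbol\Delta$ with $\|\boldsymbol\Delta\|\le1/b$, the chain rule gives
$$\mathrm{KL}(p_{\boldsymbol\theta^*}\|p_{\boldsymbol\theta^*+\boldsymbol\Delta})=\mathbb E\sum_{t\le\tau}\psi_t(\boldsymbol\Delta)\le\frac e2\|\boldsymbol\Delta\|^2.$$
The divergence at $\hat{\boldsymbol\theta}$ is thus at most $er^2/2\le c\,d\bar\kappa/(\delta K^2)$. $\blacksquare$

### Proof of Theorem 7

(a) At a given position, let $n_v$ be the number of documents with token $v$. The $n_v$ are integers that sum to $K$. The squared error at that position is therefore
$$\sum_v(n_v-K/V)^2\ge K-K^2/V\ge K/2.$$
For a lockstep decoder, the errors at successive positions are martingale differences, so their second moments add.

(b) Let $\lambda=Kn/V\ge1$, and let $\Pi$ be Poisson with mean $\lambda$. The function $\mathbb E\exp(-(\Pi-\lambda)^2/\lambda)$ is continuous in $\lambda$, is less than 1, and tends to $1/\sqrt3$ as $\lambda\to\infty$. So it is at most $e^{-2c_0}$ on $[1,\infty)$, for a universal $c_0>0$.

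The token counts of $K$ fixed documents from the pool are distributed as $V$ independent copies of $\Pi$, conditioned to sum to $Kn$. The conditioning event has probability at least $1/(3\sqrt{Kn})$. Markov's inequality gives
$$\mathbb P\bigl(\|\boldsymbol S_K\|^2\le c_0Kn\bigr)\le3\sqrt{Kn}\;e^{c_0V}e^{-2c_0V}.$$
A union bound over at most $P^K$ choices completes the proof. $\blacksquare$
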